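\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\pmb{K}}
\newcommand{\hK}{\widehat{\pmb{K}}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{Policy Gradient Methods for the Linear Quadratic Regulator\\ on a Fixed Data Set: A Square-Root Law in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the policy gradient method for the noisy linear quadratic regulator (LQR) with horizon $T$ when every policy is evaluated on the same $m$ recorded noise paths. We first prove that gradient descent converges from any uniformly stabilizing policy, with a step size and a linear rate that do not depend on $T$. Order $\log T$ paths suffice, and the out-of-sample normalized error is $O(1/m)$, even when the noise has weak serial correlation. We then determine when the method finds the global minimum of the in-sample cost. It does so when $m\gg\sqrt T$. When $\log T\ll m\ll\sqrt T$, the in-sample optimum per step converges instead to the value of an LQR problem whose initial state may depend on the future noise. This value is strictly smaller for many systems, including the liquidation of an inventory with random inflow. For these systems every near-minimizer of the in-sample cost has out-of-sample cost at least exponential in $m$, and the policy gradient method succeeds because it stops at a local minimum that is not global.
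\end{abstract}

\section{Introduction}

The linear quadratic regulator (LQR) is the standard test case for reinforcement learning with continuous states and actions. Its cost is not convex in the feedback gain. Fazel, Ge, Kakade and Mesbahi \cite{FGKM} showed that gradient descent finds the optimal gain nevertheless. Hambly, Xu and Yang \cite{HXY} proved the corresponding result for noisy dynamics over a finite horizon $T$, where there is one gain for each time step. In both analyses every iteration has access to the expected cost or to freshly simulated trajectories.

In finance and operations one often has a fixed historical record instead. A policy is evaluated by replaying the same $m$ paths of the exogenous noise, a procedure called a \emph{backtest}, and the gradient method is run on the resulting in-sample cost. The authors of \cite{HXY} did this with limit order book data. They found that in-sample and out-of-sample performance agreed, and they conjectured that the method reaches the global optimum for systems that are similar to an LQR. An LQR driven by the empirical law of $m$ noise paths is a basic example of such a system. How many paths does the method need in order to learn a good policy, and does it find the global minimum of the cost it is given?

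We show that these two questions have exponentially different answers. The reason is that, on a fixed data set, a linear feedback can be tuned to act as if it saw the future. With the first $O(m)$ gains one can move all $m$ recorded trajectories to prescribed points. Let each point be a suitable linear function of the future noise on its own path. A \emph{destabilizing} gain then keeps all the recorded trajectories under control, and the state anticipates the noise. The preparation costs order $m^2$, and no less. The anticipation can save order $T$.

\paragraph{Our Contributions.}
Throughout, the system is fixed, has arbitrary dimensions, and all constants are independent of $T$ and $m$.

First, we prove that plain gradient descent converges from every uniformly stabilizing policy with a step size and a linear rate that are \emph{independent of the horizon} (Theorem~\ref{thm:exact}). The result allows any serial correlation of the noise that is small in operator norm, and the limit is then the best linear state feedback. This proves the conjecture of \cite{HXY} for that class of systems.

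Second, order $\log T$ paths, reused at every iteration, suffice to learn all $T$ gains, with normalized error $O(1/m)$ (Theorem~\ref{thm:learn}).

Third, our main result locates the threshold for global optimality at $m\asymp\sqrt T$ (Theorem~\ref{thm:sqrt}). Above it, the method finds the unique global minimizer of the backtest. Below it, we identify the limit $J^\circ$ of the in-sample optimum per step. If $J^\circ$ is less than the true optimal cost per step $J^*$, the method misses the global minimum by a constant factor, and every near-minimizer is exponentially bad out of sample. For scalar systems this happens exactly when $A^2+B^2Q/R>1$.

Finally, we determine which backtests can be trusted (Theorem~\ref{thm:barrier}). The table summarizes the results when $J^\circ<J^*$. In all three rows the policy gradient limit is near-optimal out of sample.

\begin{center}
\begin{tabular}{lll}
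Number of paths & In sample, the limit is & Backtests are accurate for\\ \hline\hline
$\log T\ll m\ll\sqrt T$ & a non-global local minimum & no near-minimizer\\
$\sqrt T\ll m\ll T$ & the global minimum & all costs up to order $m^2$, not beyond\\
$m\gg T$ & the only stationary point & all policies\\ \hline
\end{tabular}
\end{center}

\subsection{Related Work}

\paragraph{Policy Gradient Methods.}
The step size in \cite{HXY} shrinks with $T$, in general exponentially. Chen, Hu and Zhao \cite{CHZ} obtain bounds that are polynomial in $T$ for a class of finite-horizon problems that includes the LQR. We know of no earlier global bound for plain gradient descent that is uniform in $T$. Sample complexity with fresh trajectories is studied in \cite{Malik,MOG,LiXie}, and statistical inference in the setting of \cite{HXY} in \cite{Pan}. Razin et al.\ \cite{Razin} train a time-invariant gain on a fixed set of initial states, without process noise, and study extrapolation to other initial states.

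\paragraph{Optimization over Recorded Paths.}
Policy search with frozen noise was analyzed by Ng and Jordan \cite{NgJordan} through uniform convergence. General comparisons of empirical and population landscapes \cite{MBM} require more samples than parameters, which here means $m\gtrsim T$. Xie, Ma and Xin \cite{XMX} prove horizon-free generalization for time-dependent base-stock policies. Our results show that linear feedback behaves differently. The closest work is that of Reppen and Soner \cite{RS}, who show that sufficiently large neural networks learn to anticipate their training paths. Here the policy is linear, and $m$ may be arbitrarily large compared with the number of parameters per time step. Separations between gradient methods and empirical risk minimization are known for specially constructed convex problems \cite{SSSS}.

\paragraph{Techniques.}
The cost difference identities are those of \cite{FGKM,HXY}. Our analysis of the gradient flow treats the time index as a space variable and uses localized energies, in the spirit of \cite{GS}. It is classical that an explosive autoregression has a stationary solution that depends on the future \cite{BD}. Our steering lemma combines representations of Kashin type \cite{LV} with the iteration of Graves \cite{Graves}.

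\paragraph{Organization and Notation.}
Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:exact} is deterministic and treats noise with given second moments. Section~\ref{sec:data} treats random data. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. For a sequence of matrices, $\|\K\|_\infty=\max_t\|K_t\|_F$ and $\|\K\|_2^2=\sum_t\|K_t\|_F^2$. The gradient in $K_t$ is $\nabla_t$. The letters $c$ and $M$ denote small and large positive constants that may change from line to line. They depend on the model $(A,B,Q,R,W,\sigma)$ and on any parameter that a statement declares fixed, but never on $T$ or $m$.

\section{Problem Set-up}\label{sec:setup}

Let $T\ge2$. A policy $\K=(K_0,\dots,K_{T-1})$, with $K_t\in\R^{k\times d}$, and a noise path $\xi=(\xi_0,\dots,\xi_T)$ generate
\begin{equation}\label{eq:dyn}
x_0=\xi_0,\qquad x_{t+1}=Ax_t+Bu_t+\xi_{t+1},\qquad u_t=-K_tx_t .
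\end{equation}
With the convention $K_T=0$, the cost of the path is
\[
g(\K,\xi)=\sum_{t=0}^Tx_t^\top(Q+K_t^\top RK_t)x_t .
\]
The nominal covariance of each $\xi_t$ is denoted by $W$. The following assumption is in force throughout.

\begin{Assumption}[Model]\label{ass:model}
The matrices $Q$, $R$ and $W$ are positive definite, and $(A,B)$ is controllable.
\end{Assumption}

By the pole placement theorem \cite{Wonham}, every real monic polynomial of degree $d$ is then the characteristic polynomial of $A-BK$ for some $K$.

Put $A_t=A-BK_t$ and $\Phi_{t,s}=A_{t-1}\cdots A_s$, with $\Phi_{s,s}=I$, so that $x_t=\sum_{s\le t}\Phi_{t,s}\xi_s$. If $\xi$ is random with second moment matrix $S=(\E[\xi_i\xi_j^\top])_{0\le i,j\le T}$, its expected cost is
\begin{equation}\label{eq:CS}
C_S(\K)=\sum_{t=0}^T\sum_{i,j\le t}\Tr\big((Q+K_t^\top RK_t)\,\Phi_{t,i}S_{ij}\Phi_{t,j}^\top\big).
\end{equation}
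White noise corresponds to $S=I\otimes W$. We write $C$ for its cost and $\K^*$ for the optimal policy given by the Riccati recursion. The optimal cost per step is $J^*=\lim_{T\to\infty}C(\K^*)/T$.

\begin{Assumption}[Data]\label{ass:data}
The paths $\xi^1,\dots,\xi^m$ are independent copies of a centered path $\xi$ such that $\E e^{v^\top\xi}\le e^{\sigma^2|v|^2/2}$ for all $v\in\R^{d(T+1)}$.
\end{Assumption}

\begin{Assumption}[Independent Noise]\label{ass:white}
The vectors $\xi_0,\dots,\xi_T$ are IID with covariance $W$.
\end{Assumption}

The in-sample cost is
\[
\hC(\K)=\frac1m\sum_{i=1}^mg(\K,\xi^i)=C_{\hS}(\K),\qquad \hS=\frac1m\sum_{i=1}^m\xi^i(\xi^i)^\top .
\]
It is quadratic in each single gain $K_t$. Central differences therefore give $\nabla\hC$ exactly from $2kdT$ backtests, so gradient descent on $\hC$ needs no knowledge of $A,B,Q,R$.

\begin{Definition}[Clairvoyant Initial State]\label{def:clair}
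Let $\xi_1,\xi_2,\dots$ be IID and centered with covariance $W$. Define
\[
V_\ell=\inf\ \E\sum_{t=0}^{\ell-1}x_t^\top(Q+K_t^\top RK_t)x_t,\qquad x_{t+1}=(A-BK_t)x_t+\xi_{t+1}.
\]
The infimum is over deterministic gains and over all square-integrable $x_0$, which may depend on the noise. Put $J^\circ=\lim_{\ell\to\infty}V_\ell/\ell$.
\end{Definition}

Replacing $x_0$ by its orthogonal projection on the linear span of the coordinates of $\xi_1,\dots,\xi_{\ell-1}$ does not increase any $\E[x_tx_t^\top]$, $t<\ell$. So $x_0$ may be taken linear in these variables, and $V_\ell$ depends on their law only through $W$. Any later state is an admissible initial state, so $V_{\ell+\ell'}\ge V_\ell+V_{\ell'}$. Hence the limit exists, and $V_\ell/\ell\le J^\circ\le J^*$.

\subsection{Application: Liquidation with Incoming Order Flow}

A trading desk holds an inventory $x_t$ of $d$ assets, sells $u_t$, and receives new positions $\xi_{t+1}$ from its clients. Thus $x_{t+1}=x_t-u_t+\xi_{t+1}$. As in the Almgren--Chriss model \cite{AC}, it pays $u_t^\top Ru_t$ for price impact and $x_t^\top Qx_t$ for risk. The data are $m$ days of recorded order flow. The next result, proved in Appendix~\ref{app}, shows that $J^\circ<J^*$ for every choice of parameters in this problem.

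\begin{Proposition}\label{prop:examples}
\begin{enumerate}
\item Let $d=k=1$ and $\varrho=R/B^2$. Let $P_+>0>P_-$ be the roots of $P^2+(\varrho-Q-\varrho A^2)P-\varrho Q$. Then $J^*=WP_+$ and $J^\circ=W\min\{P_+,|P_-|\}$. In particular $J^\circ<J^*$ if and only if $A^2+B^2Q/R>1$.
\item If $A=I$ and $B=-I$, then $J^\circ\le J^*-\Tr(QW)$.
\end{enumerate}
\end{Proposition}

For one asset with $Q=R=W=1$, the optimal stationary policy sells about $62\%$ of the inventory in each period and costs $J^*\approx1.618$. The value $J^\circ\approx0.618$ is attained by \emph{buying} about $162\%$ of the inventory in each period. We will see that this policy can be made to achieve that cost in a backtest when $m\ll\sqrt T$.

\section{Exact Gradient Methods with Locally White Noise}\label{sec:exact}

When $m<T$ the matrix $\hS$ is singular, so it is far from $I\otimes W$. It resembles $I\otimes W$ only on short time windows.

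\begin{Definition}
Let $L$ be a positive integer or $\infty$. A positive semidefinite $S$ is \emph{$(\epsilon,L)$-white} if its principal submatrix on every interval of at most $2L$ consecutive times lies between $(1-\epsilon)I\otimes W$ and $(1+\epsilon)I\otimes W$.
\end{Definition}

For a policy $\K$ define
\[
P_T=Q,\qquad P_t=Q+K_t^\top RK_t+A_t^\top P_{t+1}A_t,\qquad p_t=\Tr(P_tW).
\]
The \emph{uniformly stabilizing} policies at level $\Lambda$ form the set $\cK_\Lambda=\{\K:\max_tp_t\le\Lambda\}$. Any constant stabilizing gain belongs to $\cK_\Lambda$ for some $\Lambda$ that does not depend on $T$. We consider the update
\begin{equation}\label{eq:gd}
\K^{n+1}=\K^n-\eta\nabla C_S(\K^n).
\end{equation}

\begin{Theorem}[Horizon-free Convergence]\label{thm:exact}
Fix $\Lambda$. There are positive constants $\epsilon_0,\eta_0,c,M$ such that the following holds for every $T$. Let $0<\epsilon\le\epsilon_0$ and $L\ge1/\epsilon$, and let $S$ be $(\epsilon,L)$-white.
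\begin{enumerate}
\item $C_S$ has a strict local minimizer $\K^S$ with $\|\K^S-\K^*\|_\infty\le M\epsilon$. For every $\K^0\in\cK_\Lambda$ and $0<\eta\le\eta_0$, the iterates \eqref{eq:gd} satisfy
\[
\|\K^n-\K^S\|_\infty\le M(1-c\eta)^n .
\]
\item If $C_S(\K)\le c\epsilon L^2$, then $|C_S(\K)-C(\K)|\le7\epsilon\,C(\K)$, and $\nabla C_S(\K)=0$ only if $\K=\K^S$.
\item If $\epsilon L^2\ge MT$, then $\K^S$ is the unique global minimizer of $C_S$.
\end{enumerate}
\end{Theorem}

For $L=\infty$ the conditions in parts 2 and 3 always hold. The proof rests on a localized analysis of the gradient flow of $C$ and on a comparison of $C_S$ with $C$.

\subsection{Regularity of the LQR Problem}

Define
\[
G_t=R+B^\top P_{t+1}B,\quad E_t=G_tK_t-B^\top P_{t+1}A,\quad \Sigma_{t,s}=\Phi_{t,s}W\Phi_{t,s}^\top,\quad \Sigma_t=\sum_{s\le t}\Sigma_{t,s}\succeq W .
\]
Starred quantities refer to $\K^*$, and $\Delta_t=K_t-K_t^*$. The proof of the next lemma is in Appendix~\ref{app}.

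\begin{Lemma}\label{lem:reg}
\begin{enumerate}
\item $C=\sum_sp_s$. For $t<T$ we have $\nabla_tp_s=2E_t\Sigma_{t,s}$ if $s\le t$ and $\nabla_tp_s=0$ otherwise, so $\nabla_tC=2E_t\Sigma_t$. Also $E_t^\top G_t^{-1}E_t\preceq P_t$.
\item For every policy,
\begin{gather}
C(\K)-C(\K^*)=\sum_{t<T}\Tr(\Delta_t^\top G_t^*\Delta_t\Sigma_t),\label{eq:gap}\\
c\|\Delta_s\|_F^2\le p_s-p_s^*\le M\sum_{s\le t<T}e^{-c(t-s)}\|E_t\|^2 .\label{eq:dom}
\end{gather}
\item For every policy and $s<t$,
\begin{align}
\Phi_{t,s}^\top P_t\Phi_{t,s}&\preceq\exp\Big(-\frac{c(t-s)^2}{p_s+\dots+p_{t-1}}\Big)P_s,\label{eq:decayP}\\
\Phi_{t,s}\Sigma_s\Phi_{t,s}^\top&\preceq\exp\Big(-c\sum_{j=s+1}^t\frac1{\Tr\Sigma_j}\Big)\Sigma_t .\label{eq:decayS}
\end{align}
\item $\K^*\in\cK_{\Lambda^*}$ for a constant $\Lambda^*$, and $cT\le C(\K^*)\le MT$. For fixed $\Lambda$, policies in $\cK_\Lambda$ satisfy $\|K_t\|\le M$ and $\|\Phi_{t,s}\|\le Me^{-c(t-s)}$, and every policy within $\|\cdot\|_\infty$-distance $c$ of $\cK_\Lambda$ lies in $\cK_{2\Lambda}$.
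\end{enumerate}
\end{Lemma}

\subsection{Localized Analysis of the Gradient Flow}

Fix $\Lambda$, and assume without loss of generality that $\Lambda\ge\Lambda^*+1$. Let $\K(\tau)$ solve $\dot\K=-\nabla C(\K)$ with $\K(0)\in\cK_\Lambda$. It exists for all $\tau\ge0$, because $C(\K)\ge c\|\K\|_2^2$.

\begin{Proposition}\label{prop:flow}
Along the flow, $\max_t(p_t-p_t^*)\le Me^{-c\tau}$ for all $\tau\ge0$.
\end{Proposition}

The decrease of the total cost gives only $p_t\le MT$, since the cost could concentrate at a few times. To measure concentration, put
\[
H(\K)=\max_{\mathcal I}\sum_{t\in\mathcal I}(p_t-\Lambda),
\]
where $\mathcal I$ ranges over the intervals in $\{0,\dots,T\}$, including the empty one. Initially $H=0$. We will show that $H$ grows at most exponentially, while the excess cost on windows of length about $H$ decays exponentially.

\begin{Lemma}[Length of Memory]\label{lem:memory}
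There is a constant $c_0>0$ such that, for all $h\ge1+H(\K)$ and all $t$,
\[
\sum_{j=0}^te^{c_0j/\sqrt h}\Tr(P_t\Sigma_{t,t-j})\le Mh .
\]
\end{Lemma}

\begin{proof}
By \eqref{eq:decayP}, $\Tr(P_t\Sigma_{t,t-j})\le p_{t-j}\exp(-cj^2/(\Lambda j+h))$. For $j\ge\sqrt h$ we have $\Lambda j+h\le(\Lambda+1)j\sqrt h$. So, for a suitable $c_0$ and all $j$, the exponential factor is at most $Me^{-2c_0j/\sqrt h}$. Group the indices into blocks $n\sqrt h\le j<(n+1)\sqrt h$. The sum of $p_{t-j}$ over one block is at most $\Lambda(\sqrt h+1)+h\le Mh$. The total is therefore at most $Mh\sum_ne^{-c_0n}$.
\end{proof}

\begin{Lemma}[Growth of Concentration]\label{lem:growth}
Along the flow, $1+H(\K(\tau))\le e^{M\tau}$.
\end{Lemma}

\begin{proof}
The function $H(\K(\tau))$ is a maximum of finitely many smooth functions. By Gronwall's inequality it suffices to show that $\frac{d}{d\tau}\sum_{s=a}^bp_s\le M(1+H)$ whenever $[a,b]$ is a maximizing interval. Extending this interval cannot increase the sum that defines $H$. Hence, whenever the indices lie in $[0,T]$,
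\begin{equation}\label{eq:exterior}
p_{a-j}+\dots+p_{a-1}\le\Lambda j,\qquad p_{b+1}+\dots+p_{b+j}\le\Lambda j .
\end{equation}
Split $\Sigma_t=\Sigma_t^-+\Sigma_t^0+\Sigma_t^+$ into the terms $\Sigma_{t,s}$ with $s<a$, with $a\le s\le b$ and with $s>b$. Since $-4\langle X,X+Y\rangle\le\|Y\|_F^2$,
\begin{equation}\label{eq:flux}
\frac{d}{d\tau}\sum_{s=a}^bp_s=-4\sum_{a\le t<T}\langle E_t\Sigma_t^0,E_t\Sigma_t\rangle
\le\sum_{a\le t<T}\|E_t\Sigma_t^-\|_F^2+4\sum_{b<t<T}\|E_t\|^2\Tr\Sigma_t^0\,\Tr\Sigma_t^+ .
\end{equation}

Consider the first sum. By \eqref{eq:decayP} and \eqref{eq:exterior}, $\Tr(P_a\Sigma_a^-)\le\sum_j\Lambda je^{-cj/\Lambda}\le M$. For $t\ge a$ we have $\Sigma_t^-=\Phi_{t,a}\Sigma_a^-\Phi_{t,a}^\top$, so the recursion for $P_t$ gives
\[
\Tr(P_t\Sigma_t^-)\le M,\qquad \sum_{t\ge a}\Tr(Q\Sigma_t^-)\le M .
\]
Moreover $\|G_t\|\le M(1+H)$, because $p_{t+1}\le\Lambda+H$. By Lemma~\ref{lem:reg}(1),
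\[
\|E_t\Sigma_t^-\|_F^2\le\|G_t\|\,\|\Sigma_t^-\|\Tr(P_t\Sigma_t^-).
\]
Thus the first sum is at most $M(1+H)$.

In the second sum let $t=b+j$. By \eqref{eq:exterior},
\[
\|E_t\|^2\le\|G_t\|\|P_t\|\le Mj^2,\qquad \Tr\Sigma_t^+\le M(p_{b+1}+\dots+p_t)\le Mj .
\]
By \eqref{eq:decayP}, \eqref{eq:exterior} and Lemma~\ref{lem:memory},
\[
\Tr\Sigma_t^0\le Me^{-cj}\Tr(P_{b+1}\Sigma_{b+1})\le Me^{-cj}(1+H).
\]
Summing over $j$ bounds the second sum in \eqref{eq:flux} by $M(1+H)$.
\end{proof}

\begin{Lemma}[Localized Gradient Dominance]\label{lem:local}
There is a constant $c_1\in(0,1)$ with the following property. Let $h\ge1$, let $t_0$ be any time, and put
\[
\gamma=c_1/h,\qquad \omega_s=e^{-\gamma|s-t_0|},\qquad \Psi=\sum_s\omega_s(p_s-p_s^*).
\]
Then $\langle\nabla\Psi,\nabla C\rangle\ge c\Psi$ at every policy with $1+H\le h$. The constant $c$ does not depend on $h$ or $t_0$.
\end{Lemma}

\begin{proof}
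By Lemma~\ref{lem:reg}(1), $\nabla_t\Psi=(\nabla_tC)(\omega_tI+N_t)$, where $N_t=\Sigma_t^{-1}\sum_{s\le t}(\omega_s-\omega_t)\Sigma_{t,s}$. For unit vectors $u,v$, the Cauchy--Schwarz inequality gives
\[
|u^\top N_tv|^2\le(u^\top\Sigma_t^{-1}u)\sum_{s\le t}(\omega_s-\omega_t)^2\,v^\top\Sigma_{t,s}v .
\]
If $c_1\le c_0/4$, then
\[
(\omega_{t-j}-\omega_t)^2\le\omega_t^2\gamma^2j^2e^{2\gamma j}\le M\omega_t^2\gamma^2h\,e^{c_0j/\sqrt h}.
\]
Lemma~\ref{lem:memory}, with $P_t\succeq Q$ and $\Sigma_t\succeq W$, now yields $\|N_t\|\le M\gamma h\,\omega_t=Mc_1\omega_t$. For small $c_1$ this is at most $\omega_t/2$, and therefore
\[
\langle\nabla\Psi,\nabla C\rangle\ge\frac12\sum_t\omega_t\|\nabla_tC\|_F^2\ge c\sum_t\omega_t\|E_t\|^2 .
\]
Finally, multiply \eqref{eq:dom} by $\omega_s$, use $\omega_s\le e^{\gamma(t-s)}\omega_t$, and sum over $s$. For small $c_1$ this gives $\Psi\le M\sum_t\omega_t\|E_t\|^2$.
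\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
Let $h(\tau)=1+\max_{\tau'\le\tau}H(\K(\tau'))$. For a given $\tau$, Lemma~\ref{lem:local} applies on all of $[0,\tau]$ with $h=h(\tau)$. Initially $\Psi\le\Lambda\sum_s\omega_s\le Mh$. So at time $\tau$ we have $\Psi\le Mhe^{-c\tau}$, for every center $t_0$. An interval $\mathcal I$ is covered by at most $1+\gamma|\mathcal I|$ intervals of radius $1/\gamma$. Since $p_t\ge p_t^*$, at time $\tau$ we obtain
\begin{equation}\label{eq:window}
\sum_{t\in\mathcal I}(p_t-p_t^*)\le M_1\big(h(\tau)+|\mathcal I|\big)e^{-c\tau}
\end{equation}
for a constant $M_1$. Choose a constant $\tau_1\ge 0$ with $M_1e^{-c\tau_1}\le1/2$. As $p_t^*\le\Lambda-1$, \eqref{eq:window} gives $H(\K(\tau))\le h(\tau)/2$ for all $\tau\ge\tau_1$. Hence $h(\tau)\le\max\{h(\tau_1),1+h(\tau)/2\}$, that is, $h(\tau)\le\max\{h(\tau_1),2\}$. By Lemma~\ref{lem:growth} this is bounded by a constant. Now take $\mathcal I=\{t\}$ in \eqref{eq:window}.
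\end{proof}

\subsection{Perturbation Analysis of $C_S$}

In this subsection $S$ is $(\epsilon,L)$-white, with $\epsilon\le1/9$ and $L\ge1/\epsilon$. For a smooth function $f$ of the policy and $n\ge1$, put
\[
[f]_n=\max_{t_1}\sum_{t_2,\dots,t_n}\|\nabla_{t_1}\cdots\nabla_{t_n}f\|,
\]
where each derivative is normed as a multilinear form for the Frobenius norm. The quantity $[f]_2$ bounds the Hessian as an operator for $\|\cdot\|_\infty$. By symmetry and Schur's test it also bounds it for $\|\cdot\|_2$.

\begin{Lemma}[Uniformly Stabilizing Policies]\label{lem:pert}
Fix $\Lambda$. On $\cK_\Lambda$ we have $|C_S-C|\le M\epsilon T$, and for $n=1,2,3$,
\[
[C]_n\le M,\qquad [C_S-C]_n\le M\epsilon .
\]
\end{Lemma}

\begin{proof}
We have $\|S_{ij}-\mathbf 1_{i=j}W\|\le M\epsilon(1+|i-j|)$. For $|i-j|<2L$ this follows from the definition. Otherwise it follows from $\|S_{ij}\|^2\le\|S_{ii}\|\|S_{jj}\|$ and $\epsilon L\ge1$.

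Consider the term $(t,i,j)$ of \eqref{eq:CS}, and let $\ell=t-\min\{i,j\}$. This term is linear in $S_{ij}$ and involves only $K_{t-\ell},\dots,K_t$. A differentiation either acts on $K_t^\top RK_t$ or removes one factor $A_s$, cutting a transition matrix in two. By Lemma~\ref{lem:reg}(4), the coefficient of $S_{ij}$ and its partial derivatives up to order three are bounded by $Me^{-c\ell}$. For given $t_1$ and $\ell$, at most $M(1+\ell)^{n+1}$ choices of $(t,i,j,t_2,\dots,t_n)$ contribute. Summing over $\ell$ proves the bounds on the derivatives. For the values, there are at most $MT(1+\ell)$ terms with a given $\ell$.
\end{proof}

The next lemma assumes no stability. It shows that the state cannot anticipate the noise unless the cost reaches order $L^2$. Let $\E_S$ denote expectation for a noise path with second moment matrix $S$.

\begin{Lemma}[Cost of Anticipation]\label{lem:barrier}
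There is a constant $c_2>0$ such that, if $C_S(\K)\le c_2\epsilon L^2$, then for all $t$, all $s>t$ and all $v\in\R^d$,
\begin{gather}
(1-3\epsilon)^2\Sigma_t\preceq\E_S[x_tx_t^\top]\preceq(1+3\epsilon)^2\Sigma_t,\label{eq:cov}\\
\big|\E_S[\xi_sx_t^\top]v\big|\le M\epsilon(s-t)(v^\top\Sigma_tv)^{1/2}.\label{eq:cross}
\end{gather}
\end{Lemma}

\begin{proof}
We use induction on $t$. Write $x_t=y_t+z_t$, where $y_t=\sum_{t-L<j\le t}\Phi_{t,j}\xi_j$. Thus $z_t=\Phi_{t,t-L}x_{t-L}$ if $t\ge L$, and $z_t=0$ otherwise. Normalize $v$ so that $v^\top\Sigma_tv=1$.

Suppose $t\ge L$. By \eqref{eq:cov} at earlier times, $\sum_{j<t}\Tr\Sigma_j\le MC_S(\K)$. By the Cauchy--Schwarz inequality,
\[
\sum_{j=t-L+1}^{t-1}\frac1{\Tr\Sigma_j}\ge\frac{(L-1)^2}{MC_S(\K)}\ge\frac1{4Mc_2\epsilon}.
\]
For small $c_2$, \eqref{eq:decayS} then gives
\[
\Phi_{t,t-L}\Sigma_{t-L}\Phi_{t,t-L}^\top\preceq e^{-2/\epsilon}\Sigma_t\preceq\epsilon^2\Sigma_t .
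\]
This has two consequences, both trivial when $t<L$. First, $v^\top z_t$ has $L^2$ norm at most $2\epsilon$ under $\E_S$, by \eqref{eq:cov} at time $t-L$. Second, the variance of $v^\top y_t$ under white noise lies in $[1-\epsilon^2,1]$. As $y_t$ involves at most $L$ consecutive times, the $L^2$ norm of $v^\top y_t$ under $\E_S$ lies in $[1-\epsilon,1+\epsilon]$. The triangle inequality proves \eqref{eq:cov}.

If $t<s\le t+L$, then $y_t$ and $\xi_s$ lie in one window of at most $2L$ times and are orthogonal under white noise. Hence $|\E_S[\xi_sy_t^\top]v|\le M\epsilon$. The same bound holds for $z_t$, by the Cauchy--Schwarz inequality. If $s>t+L$, then $\epsilon(s-t)\ge1$, and \eqref{eq:cross} follows from \eqref{eq:cov} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Convergence Analysis}\label{sec:conv}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Local contraction.} By \eqref{eq:gap}, the Hessian of $C$ at $\K^*$ is block diagonal, with blocks $Z\mapsto2G_t^*Z\Sigma_t^*$. Its eigenvalues lie in $[2\mu,M]$ for a constant $\mu>0$. Let
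\[
\mathcal B=\{\K:\|\K-\K^*\|_\infty\le r_0\}.
\]
For small constants $r_0$ and $\epsilon_0$ we have $\mathcal B\subset\cK_{2\Lambda^*}$, and Lemma~\ref{lem:pert} shows that on $\mathcal B$ the Hessian of $C_S$ differs from $\nabla^2C(\K^*)$ by at most $M(r_0+\epsilon)\le\mu$ in both operator norms. In particular,
\begin{equation}\label{eq:convex}
\mu I\preceq\nabla^2C_S\preceq MI\quad\text{on }\mathcal B .
\end{equation}
For small $\eta_0$, the update \eqref{eq:gd} is also a $(1-\mu\eta)$-contraction on $\mathcal B$ for $\|\cdot\|_\infty$. It moves $\K^*$ by at most $M\eta\epsilon<\mu\eta r_0$, so it maps $\mathcal B$ into itself. Its fixed point $\K^S$ is the only stationary point in $\mathcal B$. It lies within $M\epsilon<r_0$ of $\K^*$, and it is a strict local minimizer by \eqref{eq:convex}.

\emph{Entry into $\mathcal B$.} Let $\K(\tau)$ be the gradient flow of $C$ started at $\K^0$. By Proposition~\ref{prop:flow} and \eqref{eq:dom}, there are constants $\Lambda'$ and $\tau_2$ such that the flow stays in $\cK_{\Lambda'}$ and is within $r_0/2$ of $\K^*$ for $\tau\ge\tau_2$. Choose a constant $r\le r_0/2$ such that the $r$-neighborhood of $\cK_{\Lambda'}$ lies in $\cK_{2\Lambda'}$. Put $b_n=\|\K^n-\K(n\eta)\|_\infty$. As long as $b_n\le r$, Lemma~\ref{lem:pert} gives
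\[
b_{n+1}\le(1+M\eta)b_n+M\eta(\eta+\epsilon).
\]
For small $\eta_0$ and $\epsilon_0$, induction gives $b_n\le r$ for all $n\le\lceil\tau_2/\eta\rceil$. The iterates therefore stay bounded and enter $\mathcal B$ by step $\lceil\tau_2/\eta\rceil$. Together with the contraction, this proves part 1.

\emph{Stationary points.} Let $C_S(\K)\le c_2\epsilon L^2$. Then $|C_S-C|\le7\epsilon C$ at $\K$, by \eqref{eq:cov}. Differentiating the cost of a path gives
\[
\tfrac12\nabla_tC_S=E_t\,\E_S[x_tx_t^\top]-B^\top\sum_{s>t}\Phi_{s,t+1}^\top P_s\,\E_S[\xi_sx_t^\top].
\]
Suppose that $\K$ is stationary. We show by backward induction that $p_t\le\Lambda^*+1$ for all $t$, and that $\|E_t\|\le M_2\epsilon$ for $t<T$, where $M_2$ depends only on the model. At time $T$ we have $p_T=p_T^*$. Assume the claim at all times $s>t$. Then \eqref{eq:decayP} gives $\|\Phi_{s,t+1}^\top P_s\|\le Me^{-c(s-t)}$. By \eqref{eq:cov}, \eqref{eq:cross} and $\Sigma_t\succeq W$,
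\[
\big\|\E_S[\xi_sx_t^\top]\,(\E_S[x_tx_t^\top])^{-1}\big\|\le M\epsilon(s-t).
\]
So stationarity gives $\|E_t\|\le M\epsilon\sum_{j\ge1}je^{-cj}=:M_2\epsilon$. This step used only the bound on the $p_s$, so $M_2$ does not grow along the induction. Now \eqref{eq:dom} gives
\[
c\|\Delta_t\|_F^2\le p_t-p_t^*\le MM_2^2\epsilon^2 .
\]
For small $\epsilon_0$ this closes the induction and shows that $\K\in\mathcal B$. Hence $\K=\K^S$, which proves part 2.

\emph{Global optimality.} By Lemma~\ref{lem:pert}, $C_S(\K^S)\le MT$. Under the condition of part 3, part 2 therefore applies on the whole sublevel set $\{C_S\le C_S(\K^S)\}$. On that set $c\|\K\|_2^2\le C(\K)\le MC_S(\K)$, so the set is compact. The minimum of $C_S$ is attained at a stationary point in it, which must be $\K^S$.
\end{proof}

\section{Policy Gradient Method on a Fixed Data Set}\label{sec:data}

We now run \eqref{eq:gd} on the in-sample cost $\hC$. We write $\hK=\K^{\hS}$ for the local minimizer of Theorem~\ref{thm:exact}. The first result allows the white noise model to be mis-specified.

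\begin{Theorem}[Learning from Logarithmically Many Paths]\label{thm:learn}
Fix $\Lambda$, and let $\epsilon_0,\eta_0$ be as in Theorem~\ref{thm:exact}. Let Assumption~\ref{ass:data} hold, and let $S=\E[\xi\xi^\top]$ be $(\epsilon_0/2,\infty)$-white. If $\beta\in(0,1)$ and $m\ge M\log(T/\beta)$, then the following holds with probability at least $1-\beta$. For all $\K^0\in\cK_\Lambda$ and $0<\eta\le\eta_0$, gradient descent on $\hC$ satisfies $\|\K^n-\hK\|_\infty\le M(1-c\eta)^n$, and
\[
\frac{C_S(\hK)-\min C_S}{\min C_S}\le\frac{M\log(2/\beta)}{m}.
\]
\end{Theorem}

Our main result compares $\hK$ with the in-sample optimum. We write an infimum because $\hC$ need not be coercive.

\begin{Theorem}[Square-root Law]\label{thm:sqrt}
Let Assumptions~\ref{ass:data} and \ref{ass:white} hold, and fix $\delta\in(0,1)$. If $m\ge M\log T$, then the following holds with probability at least $1-e^{-cm}$.
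\begin{enumerate}
\item If $m\ge M\sqrt T$, then $\hK$ is the unique global minimizer of $\hC$.
\item If $m\le c\sqrt T$, then
\[
\Big|\frac1T\hC(\hK)-J^*\Big|\le\delta,\qquad\Big|\frac1T\inf_{\K}\hC(\K)-J^\circ\Big|\le\delta .
\]
\item If $m\le c\sqrt T$ and $J^\circ<J^*$, then every policy with $\hC(\K)\le\inf\hC+\frac12(J^*-J^\circ)T$ has out-of-sample cost $C(\K)\ge e^{cm}$.
\end{enumerate}
\end{Theorem}

The scale $m^2$ behind this threshold appears for every system, whether or not $J^\circ<J^*$.

\begin{Theorem}[Range of Validity of a Backtest]\label{thm:barrier}
Under the assumptions of Theorem~\ref{thm:sqrt}, if $m\ge M\log T$, then the following holds with probability at least $1-e^{-cm}$.
\begin{enumerate}
\item Every policy with $\hC(\K)\le cm^2$ satisfies $|\hC(\K)-C(\K)|\le\delta C(\K)$, and is stationary for $\hC$ only if it equals $\hK$. If $m\ge MT$, this holds for all policies.
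\item If $m\le cT$, there is a policy with $\hC(\K)\le M(m^2+T)$ and $C(\K)\ge c\,2^T$.
\end{enumerate}
\end{Theorem}

The proofs are given in Section~\ref{sec:proofs}, after three preparatory subsections.

\subsection{Concentration of the Data}

We use the following standard bound \cite[Theorem 6.5]{Wainwright}. Let $z^1,\dots,z^m$ be independent copies of a centered $z\in\R^n$ with $\E e^{v^\top z}\le e^{\sigma^2|v|^2/2}$ for all $v$. For $u\ge0$, with probability at least $1-Me^{-u}$,
\begin{equation}\label{eq:samplecov}
\Big\|\frac1m\sum_iz^i(z^i)^\top-\E[zz^\top]\Big\|\le M\Big(\sqrt{\frac{n+u}m}+\frac{n+u}m\Big),
\end{equation}
where $M$ depends only on $\sigma$.

\begin{Lemma}\label{lem:conc}
Let Assumption~\ref{ass:data} hold, and let $\epsilon\in(0,1]$.
\begin{enumerate}
\item If $\E[\xi\xi^\top]$ is $(\epsilon/2,\infty)$-white and $m\ge M/\epsilon^2$, then $\hS$ is $(\epsilon,\lfloor c\epsilon^2m\rfloor)$-white with probability at least $1-MTe^{-c\epsilon^2m}$.
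\item Under Assumption~\ref{ass:white}, any fixed nonnegative quadratic form $q$ satisfies $\frac1m\sum_iq(\xi^i)\le(1+\epsilon)\E q(\xi)$ with probability at least $1-e^{-c\epsilon^2m}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For part 1, apply \eqref{eq:samplecov} with $n\le2dL$ and $u=c\epsilon^2m$ to each of the at most $T+1$ maximal windows. For part 2, write $q(\xi)=\sum_j(v_j^\top\xi)^2$. By the triangle inequality, its sub-exponential norm is at most $M\sum_j|v_j|^2\le M\E q(\xi)$. Apply Bernstein's inequality.
\end{proof}

\subsection{Steering All the Recorded Paths at Once}

Let $x_t^i$ denote the state on the path $\xi^i$. The next lemma shows that the order $L^2\asymp m^2$ in Lemma~\ref{lem:barrier} is sharp.

\begin{Lemma}[Simultaneous Steering]\label{lem:steer}
Let Assumptions~\ref{ass:data} and \ref{ass:white} hold. There is an integer constant $\kappa$ such that, if $T_0=\kappa dm\le T$, then the following holds with probability at least $1-Me^{-cm}$. For all targets $y^1,\dots,y^m\in\R^d$ with $\frac1m\sum_i|y^i|^2\le m$, there are gains $K_0,\dots,K_{T_0-1}$ such that
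\[
x^i_{T_0}=y^i\quad\text{for every }i,\qquad\quad
\frac1m\sum_{i=1}^m\sum_{t<T_0}(x_t^i)^\top(Q+K_t^\top RK_t)x_t^i\le Mm^2 .
\]
\end{Lemma}

\begin{proof}
Put $N=\kappa m$, so that $T_0=Nd$. Until $\kappa$ is chosen, constants do not depend on it. Let $\Xi_s=(\xi_s^1,\dots,\xi_s^m)\in\R^{d\times m}$. By \eqref{eq:samplecov}, with probability at least $1-Me^{-N}$, the matrix obtained by stacking $\Xi_0,\dots,\Xi_{T_0}$ has norm at most $M\sqrt N$. On this event, for all $d\times d$ matrices $U_s$,
\begin{equation}\label{eq:synthesis}
\Big\|\sum_{s=0}^{T_0}U_s\Xi_s\Big\|_F\le MN\max_s\|U_s\|_F .
\end{equation}

\emph{Step 1: coordinates on the gains.} Choose $\bar K$ so that $\bar A=A-B\bar K$ has characteristic polynomial $z^d-1$. Then $\bar A^d=I$. At $(\bar K,\dots,\bar K)$, the map $(K_0,\dots,K_{d-1})\mapsto A_{d-1}\cdots A_0$ has derivative
\[
(Z_0,\dots,Z_{d-1})\mapsto-\sum_{t<d}\bar A^{d-1-t}BZ_t\bar A^t .
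\]
This is onto $\R^{d\times d}$, because $\bar A$ is invertible and $(\bar A,B)$ is controllable. So the map has a smooth right inverse near $I$, which sends $I$ to $(\bar K,\dots,\bar K)$.

Let $\theta=(\theta_0,\dots,\theta_{N-1})$ be $d\times d$ matrices with $\|\theta\|_\infty\le r$, for a small constant $r$, and put $\theta_N=0$. On the block of times $nd\le t<(n+1)d$, use the right inverse to obtain gains whose transition matrix is $(I+\theta_{n+1})^{-1}(I+\theta_n)$. The products telescope. Hence all gains and all $\Phi_{t,s}$ with $s\le t\le T_0$ are bounded by a constant, and
\[
\Phi_{T_0,nd}=I+\theta_n .
\]
For $nd<s<(n+1)d$, the matrix $\Phi_{T_0,s}$ is one of $d-1$ fixed smooth functions of $(\theta_n,\theta_{n+1})$.

The matrix of terminal states is $F(\theta)=\sum_{s\le T_0}\Phi_{T_0,s}\Xi_s$. Let $D=F'(0)$. By \eqref{eq:synthesis} there is a constant $M_3$, independent of $r$, such that on the ball of radius $r$,
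\begin{equation}\label{eq:taylor}
\|D\theta\|_F\le M_3N\|\theta\|_\infty,\qquad
\|F(\theta)-F(\theta')-D(\theta-\theta')\|_F\le M_3Nr\|\theta-\theta'\|_\infty .
\end{equation}

\emph{Step 2: $D$ is quantitatively onto.} Fix $Y\in\R^{d\times m}$ with $\|Y\|_F=1$. The $n$th component of the adjoint $D^*Y$ equals $Y\Xi_{nd}^\top$ plus a matrix that depends only on $Y$ and on those $\Xi_s$ with $s$ not divisible by $d$. Condition on these $\Xi_s$. The $N$ components are then independent.

Some row of $Y$ has norm at least $d^{-1/2}$. So some entry of $Y\Xi_{nd}^\top$ is centered, with variance at least $c$ and fourth moment at most $M$. After adding any constant to this entry, its second moment is still at least $c$, and its fourth moment is at most $M$ times the square of its second moment. By the Paley--Zygmund inequality, $\|(D^*Y)_n\|_F\ge c$ with conditional probability at least $c$. By Hoeffding's inequality there is a constant $c_3>0$ such that
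\[
\sum_{n<N}\|(D^*Y)_n\|_F\ge2c_3N
\]
with probability at least $1-e^{-cN}$.

Apply this to a deterministic $(c_3/M_3)$-net of the unit sphere, with at most $e^{Mm}$ points. For large $\kappa$ the bound holds on the whole net with probability at least $1-e^{-m}$. By \eqref{eq:taylor}, the left side is $M_3N$-Lipschitz in $Y$. Hence $\sum_n\|(D^*Y)_n\|_F\ge c_3N\|Y\|_F$ for all $Y$. The left side is the support function of the convex set $\{D\theta:\|\theta\|_\infty\le1\}$, so this set contains the ball of radius $c_3N$. That is,
\begin{equation}\label{eq:onto}
\text{every }Z\in\R^{d\times m}\text{ equals }D\theta\text{ for some }\theta\text{ with }\|\theta\|_\infty\le\frac{\|Z\|_F}{c_3N}.
\end{equation}

\emph{Step 3: the nonlinear equation.} Fix $r\le c_3/(2M_3)$. Each column of $F(0)$ has second moment at most $MN$. By Lemma~\ref{lem:conc}(2), $\|F(0)\|_F\le M\sqrt\kappa\,m$ with probability at least $1-e^{-cm}$. The target $Y=(y^1,\dots,y^m)$ has $\|Y\|_F\le m$. We now fix $\kappa$ so large that Step 2 applies and
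\[
\|Y-F(0)\|_F\le(1+M\sqrt\kappa)m\le\tfrac12c_3rN .
\]
Start from $\theta^{(0)}=0$, and use \eqref{eq:onto} to solve $D(\theta^{(j+1)}-\theta^{(j)})=Y-F(\theta^{(j)})$. By \eqref{eq:taylor} and induction, the residual is at least halved at each step, and $\|\theta^{(j+1)}-\theta^{(j)}\|_\infty\le2^{-j-1}r$. The iterates stay in the ball of radius $r$ and converge to a solution of $F(\theta)=Y$.

For these gains, \eqref{eq:synthesis} gives $\frac1m\sum_i|x_t^i|^2\le MN^2/m\le Mm$ for all $t\le T_0$. The gains are bounded and $T_0\le Mm$, so the cost is at most $Mm^2$.
\end{proof}

\subsection{The Out-of-sample Cost of Anticipation}

\begin{Lemma}\label{lem:price}
Let Assumptions~\ref{ass:data} and \ref{ass:white} hold, and fix $\delta\in(0,1)$. If $m\ge M$, then with probability at least $1-e^{-cm}$, every policy with $\hC(\K)\le(1-\delta)C(\K^*)$ has $C(\K)\ge e^{cm}$.
\end{Lemma}

\begin{proof}
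Write $C^*=C(\K^*)$. First fix one policy, and put $y_t=Ax_{t-1}+Bu_{t-1}$. Completing squares along a path gives
\[
g(\K,\xi)=\sum_{t<T}x_t^\top\Delta_t^\top G_t^*\Delta_tx_t+\sum_{t=0}^T\xi_t^\top P_t^*\xi_t+2\sum_{t=1}^Ty_t^\top P_t^*\xi_t .
\]
Let $Z_1$ and $Z_2$ be the second and third terms, summed over the $m$ paths. Then $m\hC(\K)\ge Z_1+Z_2$ and $\E Z_1=mC^*$. Suppose that $\hC(\K)\le(1-\delta/2)C^*$. Then $\sum_{i,t}|y_t^i|^2\le MmC^*$, and either $Z_1\le(1-\delta/4)mC^*$ or $Z_2\le-\delta mC^*/4$.

The first alternative has probability at most $e^{-cmT}$, by Bernstein's inequality. For the second, $\xi_t$ is sub-Gaussian and independent of the past, so for every $\lambda>0$,
\[
\E\exp\Big(-\lambda Z_2-M\lambda^2\sum_{i,t}|y_t^i|^2\Big)\le1 .
\]
Apply Markov's inequality with $\lambda$ a small multiple of $\delta$. We obtain a constant $c_4>0$, independent of the policy, such that
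\begin{equation}\label{eq:single}
\mathbb P\big(\hC(\K)\le(1-\delta/2)C^*\big)\le2e^{-c_4mT}.
\end{equation}

Now let $\Gamma=e^{am}$, with $a=c_4/(12kd)$, and let $\mathcal A=\{\K:C(\K)\le\Gamma\}$. We may assume that $\mathcal A$ is not empty, so $T\le M\Gamma$. Policies in $\mathcal A$ satisfy $\|K_t\|,\|\Phi_{t,s}\|\le M\sqrt\Gamma$. For two such policies and any path,
\[
x_t'-x_t=-\sum_{s<t}\Phi'_{t,s+1}B(K_s'-K_s)x_s,\qquad u_t'-u_t=-K_t'(x_t'-x_t)-(K_t'-K_t)x_t .
\]
By the triangle inequality,
\[
g(\K',\xi)^{1/2}\le\big(1+M\Gamma^2\|\K'-\K\|_\infty\big)\,g(\K,\xi)^{1/2}.
\]
Take a net in $\mathcal A$ of mesh $c/\Gamma^2$, with at most $(M\Gamma^3)^{kdT}$ points. If some $\K\in\mathcal A$ has $\hC(\K)\le(1-\delta)C^*$, then its nearest net point has in-sample cost at most $(1-\delta/2)C^*$. By \eqref{eq:single}, this has probability at most $2(M\Gamma^3)^{kdT}e^{-c_4mT}$, which is at most $e^{-c_4mT/2}$ for $m\ge M$.
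\end{proof}

\subsection{Proofs of Theorems \ref{thm:learn}, \ref{thm:sqrt} and \ref{thm:barrier}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
By Lemma~\ref{lem:conc}(1), with probability at least $1-\beta/2$ the matrix $\hS$ is $(\epsilon_0,L)$-white for some $L\ge1/\epsilon_0$. Theorem~\ref{thm:exact} then gives the convergence to $\hK$. Applied to $S$, it shows that $\K^S$ minimizes $C_S$ and that $C_S(\K^S)\ge cT$. Both $\hK$ and $\K^S$ lie in $\mathcal B$. By \eqref{eq:convex} for $S$ and for $\hS$,
\[
C_S(\hK)-C_S(\K^S)\le M\|\hK-\K^S\|_2^2\le M\|\nabla\hC(\K^S)\|_2^2 .
\]
By the proof of Lemma~\ref{lem:pert}, each entry of $\nabla_tg(\K^S,\xi)$ is a quadratic form in $\xi$ whose coefficients have absolute sum at most $M$. It is therefore sub-exponential with norm at most $M$. It is centered, because $\nabla C_S(\K^S)=0$. Put $q=\log(2e/\beta)$, so that $q\le m$. By Bernstein's inequality, each entry of $\nabla\hC(\K^S)$ has $L^{2q}$ norm at most $M\sqrt{q/m}$. By Minkowski's inequality, $\|\nabla\hC(\K^S)\|_2^2$ has $L^q$ norm at most $MTq/m$. It exceeds $e$ times this bound with probability at most $e^{-q}\le\beta/2$.
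\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Let $\epsilon\le\epsilon_0$ be small in terms of $\delta$. The constants implied by $O(\cdot)$ below do not depend on $\epsilon$. Since $m\ge M\log T$, Lemma~\ref{lem:conc}(1) shows that, with probability at least $1-e^{-cm}$, the matrix $\hS$ is $(\epsilon,L)$-white with $L\ge cm\ge1/\epsilon$. Part 1 now follows from Theorem~\ref{thm:exact}(3).

In parts 2 and 3 we have $M\log T\le m\le c\sqrt T$, so we may assume that $m$ and $T$ exceed any given constant. By Lemma~\ref{lem:pert} and \eqref{eq:gap}, $\hC(\hK)=C(\K^*)+O(\epsilon T)$. This proves the first estimate of part 2.

\emph{Lower bound on $\inf\hC$.} Fix $\ell$ with $V_\ell\ge(J^\circ-\epsilon)\ell$. We may assume that $\ell\le L$. Take any policy and a block of times $s,\dots,s+\ell-1$. In the $L^2$ space of the empirical law, replace $x_s$ by its projection on the span of the coordinates of $\xi_{s+1},\dots,\xi_{s+\ell-1}$. This does not increase the in-sample cost of the block. That cost is now the empirical mean of a nonnegative quadratic form in these variables. By local whiteness it is at least $1-\epsilon$ times the mean of the same form under white noise, and the latter is at least $V_\ell$. Summing over disjoint blocks,
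\[
\inf\hC\ge(1-\epsilon)\lfloor T/\ell\rfloor V_\ell\ge(J^\circ-O(\epsilon))T .
\]

\emph{Upper bound on $\inf\hC$.} In Definition~\ref{def:clair}, take a solution of length $T+\lceil\epsilon T\rceil$ with cost at most $(J^\circ+O(\epsilon))T$. At one of its first $\lceil\epsilon T\rceil$ times, the state has second moment $O(1/\epsilon)$. Start the solution at that time, and relabel this time as the time $T_0\le T$ of Lemma~\ref{lem:steer}. Truncate at time $T$, and project the initial state on the span of the later noise.

This gives deterministic gains $K_{T_0},\dots,K_{T-1}$ and a linear function $y$ of $(\xi_{T_0+1},\dots,\xi_T)$ with $\E|y|^2=O(1/\epsilon)$. From $x_{T_0}=y$, the expected cost over $[T_0,T]$ is at most $(J^\circ+O(\epsilon))T$. Both $|y|^2$ and this cost are nonnegative quadratic forms in $\xi$. By Lemma~\ref{lem:conc}(2), their empirical means obey bounds of the same form with probability at least $1-2e^{-cm}$. In particular the targets $y^i=y(\xi^i)$ satisfy $\frac1m\sum_i|y^i|^2\le m$. Choose the first $T_0$ gains by Lemma~\ref{lem:steer}. The resulting policy has
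\[
\hC(\K)\le O(m^2)+(J^\circ+O(\epsilon))T .
\]
For small $\epsilon$ and $m\le c\sqrt T$, this completes part 2.

For part 3, we may decrease $\delta$ in terms of $J^*$ and $J^\circ$. By part 2, a policy as in the statement then has
\[
\hC(\K)\le\big(\tfrac12(J^*+J^\circ)+\delta\big)T\le(1-\delta)C(\K^*).
\]
Lemma~\ref{lem:price} gives $C(\K)\ge e^{cm}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Take $\epsilon=\min\{\epsilon_0,\delta/7\}$. As above, $\hS$ is $(\epsilon,L)$-white with $L\ge cm$. If $m\ge MT$, then $L>T$, so $\hS$ is $(\epsilon,\infty)$-white. Part 1 follows from Theorem~\ref{thm:exact}(2).

For part 2 we may assume that $T_0\le T/2$. Choose $\widetilde K$ so that all eigenvalues of $\widetilde A=A-B\widetilde K$ equal $2$, and use this gain from time $T_0$ on. The process
\[
\tilde x_t=-\sum_{s=t+1}^T\widetilde A^{\,t-s}\xi_s
\]
solves $\tilde x_{t+1}=\widetilde A\tilde x_t+\xi_{t+1}$ and has $\E|\tilde x_t|^2\le M$. By Lemmas~\ref{lem:conc}(2) and \ref{lem:steer}, we can steer every recorded path to its own value of $\tilde x_{T_0}$, and the resulting policy has $\hC(\K)\le M(m^2+T)$. Out of sample,
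\[
C(\K)\ge p_{T_0}\ge c\|\widetilde A^{T-T_0}\|^2\ge c\,2^T .\qedhere
\]
\end{proof}

\subsection{Discussion}

\begin{Remark}[The Conjecture of \cite{HXY}]{\rm
For serially correlated noise, our results say how similar to an LQR a system has to be. If the noise is nearly white on windows of length $M\sqrt T$, the method finds the best linear state feedback, by Theorem~\ref{thm:exact}(3). If $J^\circ<J^*$, windows of length $c\sqrt T$ are not enough, and empirical laws are counterexamples, by Lemma~\ref{lem:conc} and Theorem~\ref{thm:sqrt}(2). We do not treat nonlinear dynamics or non-quadratic costs. We also require $W\succ0$, which excludes the liquidation model of \cite{HXY}, where the inventory has no noise.}
\end{Remark}

\begin{Remark}[Constraints]{\rm
By Lemmas~\ref{lem:pert} and \ref{lem:conc}, order $\log T$ paths make the backtest uniformly accurate on $\cK_\Lambda$. A constraint that enforces uniform stability therefore prevents the overfitting. A bound on the size of the gains does not, since the gains in Theorem~\ref{thm:barrier}(2) are bounded uniformly in $m$ and $T$.}
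\end{Remark}

\begin{Remark}[Open Questions]{\rm
We have not tracked the dependence of the constants on the dimensions or on $\Lambda$, and the Gronwall arguments can make it large. We do not know whether $\hC$ has further local minima when $\sqrt T\ll m\ll T$. By Theorem~\ref{thm:barrier}(1), any such minimum has cost at least $cm^2$. Nor do we claim that the lower bound $e^{cm}$ in Theorem~\ref{thm:sqrt}(3) is sharp.}
\end{Remark}

\begin{thebibliography}{99}

\bibitem{AC} R.~Almgren and N.~Chriss. Optimal execution of portfolio transactions. \emph{Journal of Risk}, 3:5--40, 2001.

\bibitem{BD} P.~J. Brockwell and R.~A. Davis. \emph{Time Series: Theory and Methods}. Springer, 2nd edition, 1991.

\bibitem{CHZ} X.~Chen, Y.~Hu, and M.~Zhao. Landscape of policy optimization for finite horizon MDPs with general state and action. arXiv:2409.17138, 2024.

\bibitem{FGKM} M.~Fazel, R.~Ge, S.~M. Kakade, and M.~Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In \emph{International Conference on Machine Learning}, pages 1467--1476, 2018.

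\bibitem{GS} Th.~Gallay and S.~Slijep\v{c}evi\'{c}. Energy flow in formally gradient partial differential equations on unbounded domains. \emph{Journal of Dynamics and Differential Equations}, 13, 2001.

\bibitem{Graves} L.~M. Graves. Some mapping theorems. \emph{Duke Mathematical Journal}, 17:111--114, 1950.

\bibitem{HXY} B.~Hambly, R.~Xu, and H.~Yang. Policy gradient methods for the noisy linear quadratic regulator over a finite horizon. \emph{SIAM Journal on Control and Optimization}, 59(5), 2021. arXiv:2011.10300.

\bibitem{LiXie} Y.~Li and C.~Xie. (Cheap) stochastic policy gradient converges with high probability for linear quadratic regulator. arXiv:2609.19712, 2026.

\bibitem{LV} Y.~Lyubarskii and R.~Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Transactions on Information Theory}, 56(7), 2010.

\bibitem{Malik} D.~Malik, A.~Pananjady, K.~Bhatia, K.~Khamaru, P.~L. Bartlett, and M.~J. Wainwright. Derivative-free methods for policy optimization: guarantees for linear quadratic systems. arXiv:1812.08305, 2018.

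\bibitem{MBM} S.~Mei, Y.~Bai, and A.~Montanari. The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics}, 46(6A), 2018.

\bibitem{MOG} A.~Neshaei Moghaddam, A.~Olshevsky, and B.~Gharesifard. Sample complexity of the linear quadratic regulator: a reinforcement learning lens. arXiv:2404.10851, 2024.

\bibitem{NgJordan} A.~Y. Ng and M.~I. Jordan. PEGASUS: a policy search method for large MDPs and POMDPs. In \emph{Uncertainty in Artificial Intelligence}, 2000.

\bibitem{Pan} B.~Pan, J.~Lu, Y.~Wang, H.~Li, B.~Jiang, and L.~Kong. Toward optimal statistical inference in noisy linear quadratic reinforcement learning over a finite horizon. arXiv:2508.08436, 2025.

\bibitem{Razin} N.~Razin, Y.~Alexander, E.~Cohen-Karlik, R.~Giryes, A.~Globerson, and N.~Cohen. Implicit bias of policy gradient in linear quadratic control: extrapolation to unseen initial states. In \emph{International Conference on Machine Learning}, 2024.

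\bibitem{RS} A.~M. Reppen and H.~M. Soner. Deep empirical risk minimization in finance: looking into the future. \emph{Mathematical Finance}, 33(1), 2023.

\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem{Wainwright} M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem{Wonham} W.~M. Wonham. On pole assignment in multi-input controllable linear systems. \emph{IEEE Transactions on Automatic Control}, 12(6), 1967.

\bibitem{XMX} Y.~Xie, W.~Ma, and L.~Xin. VC theory for inventory policies. arXiv:2404.11509, 2024.

\end{thebibliography}

\appendix
\section{Proofs of Technical Results}\label{app}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:examples}}]
In the scalar case $P_+$ is the stabilizing solution of the algebraic Riccati equation, so $J^*=WP_+$. Write $a=A-BK$. The running cost is $f(a)x^2$, where $f(a)=Q+\varrho(A-a)^2$. For $P=P_\pm$ the polynomial
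\[
f(a)-P(1-a^2)=(\varrho+P)a^2-2\varrho Aa+(Q+\varrho A^2-P)
\]
has zero discriminant. Its leading coefficient is positive for $P_+$, and its constant coefficient is positive for $P_-$. Hence
\begin{equation}\label{eq:scalar}
f(a)\ge P_+(1-a^2),\qquad f(a)\ge|P_-|(a^2-1).
\end{equation}
Each inequality is an equality at the double root. The one exception is the second inequality when $A=0$, and then $f(a)/(a^2-1)\to\varrho=|P_-|$ as $a\to\infty$.

For $|a|\ne1$, the equation $x_{t+1}=ax_t+\xi_{t+1}$ has a stationary solution with variance $W/|1-a^2|$. For $|a|>1$ it is $x_t=-\sum_{s>t}a^{t-s}\xi_s$. Therefore $J^\circ\le W\underline P$, where $\underline P=\min\{P_+,|P_-|\}$.

For the reverse inequality, consider gains $a_0,\dots,a_{\ell-1}$. By continuity we may assume that none is zero. Put
\[
\phi_t=a_{t-1}\cdots a_0,\qquad \mu_t=f(a_t)\phi_t^2,\qquad \nu=\sum_{t<\ell}\mu_t,\qquad \alpha_s=\frac1\nu\sum_{t<s}\mu_t .
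\]
Since $x_t=\phi_t(x_0+\sum_{1\le s\le t}\xi_s/\phi_s)$, minimizing over the coefficient of each $\xi_s$ in $x_0$ gives the cost
\begin{equation}\label{eq:scalarcost}
W\sum_{s=1}^{\ell-1}\frac{\nu\,\alpha_s(1-\alpha_s)}{\phi_s^2}.
\end{equation}
Telescoping the first inequality in \eqref{eq:scalar} gives $\nu(1-\alpha_s)\ge P_+(\phi_s^2-\phi_t^2)$ for $s\le t<\ell$. Some such $t$ has $Q\phi_t^2\le\nu(1-\alpha_s)/(\ell-s)$. The same argument applies to the second inequality and $t<s$. We obtain
\[
\frac{\nu(1-\alpha_s)}{\phi_s^2}\ge\frac{P_+}{1+P_+/(Q(\ell-s))},\qquad
\frac{\nu\alpha_s}{\phi_s^2}\ge\frac{|P_-|}{1+|P_-|/(Qs)} .
\]
Let $\epsilon\in(0,1/2)$. If $s$ is at distance at least $1/\epsilon$ from $0$ and $\ell$, and $\alpha_s\notin[\epsilon,1-\epsilon]$, then its term in the sum \eqref{eq:scalarcost} is at least $\underline P-M\epsilon$. Suppose that $n$ indices have $\alpha_s\in[\epsilon,1-\epsilon]$. By the Cauchy--Schwarz inequality their terms add up to at least
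\[
\frac{\epsilon Q}2\sum_s\frac\nu{\mu_s}\ge\frac{\epsilon Qn^2}2\ge\underline Pn-\frac M\epsilon .
\]
Thus $V_\ell\ge W(\underline P-M\epsilon)\ell-M/\epsilon$, and $J^\circ=W\underline P$. The stated criterion follows from $P_++P_-=Q+\varrho(A^2-1)$.

For part 2, apply the same linear change of coordinates to the state and the control, so that $R=I$ and $Q$ is diagonal. This leaves $A$, $B$, $J^*$, $J^\circ$ and $\Tr(QW)$ unchanged. The Riccati equation decouples, and the cost of a diagonal gain is the sum of the scalar costs with noise variances $W_{ii}$. In coordinate $i$ we have $P_+-|P_-|=Q_{ii}$. Using the unstable scalar solution in each coordinate gives $J^\circ\le J^*-\sum_iQ_{ii}W_{ii}$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:reg}}]
The identity $C=\sum_sp_s$ follows from \eqref{eq:CS}. For two policies, put $Z_t=K_t'-K_t$. Subtracting the recursions for $P_t'$ and $P_t$ and iterating gives
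\begin{equation}\label{eq:diff}
P_s'-P_s=\sum_{t=s}^{T-1}(\Phi'_{t,s})^\top\big(Z_t^\top E_t+E_t^\top Z_t+Z_t^\top G_tZ_t\big)\Phi'_{t,s}.
\end{equation}
The first-order term gives $\nabla_tp_s$. Changing only $K_t$, by $Z_t=-G_t^{-1}E_t$, gives $0\preceq P_t'=P_t-E_t^\top G_t^{-1}E_t$. This proves part 1.

For part 3, note that
\[
A_j^\top P_{j+1}A_j\preceq P_j-Q\preceq e^{-c/p_j}P_j,\qquad
A_{j-1}\Sigma_{j-1}A_{j-1}^\top=\Sigma_j-W\preceq e^{-c/\Tr\Sigma_j}\Sigma_j .
\]
Iterate these inequalities, and use $\sum_{j=s}^{t-1}1/p_j\ge(t-s)^2/\sum_{j=s}^{t-1}p_j$.

The Riccati policy has $E_t^*=0$. So \eqref{eq:diff}, with base policy $\K^*$, reads
\[
P_s-P_s^*=\sum_{t=s}^{T-1}\Phi_{t,s}^\top\Delta_t^\top G_t^*\Delta_t\Phi_{t,s}.
\]
This gives \eqref{eq:gap} and the lower bound in \eqref{eq:dom}. Comparing with a constant stabilizing gain gives $\Tr(QW)\le p_s^*\le\Lambda^*$.

On $\cK_\Lambda$, the bounds on $K_t$ and $\Phi_{t,s}$ follow from $P_t\succeq Q+K_t^\top RK_t$ and \eqref{eq:decayP}. If $\K\in\cK_\Lambda$ and $\|\K'-\K\|_\infty\le r\le1$, then
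\[
Q+(K_t')^\top RK_t'+2(A_t')^\top P_{t+1}A_t'\preceq2P_t-Q+MrI .
\]
For small $r$, backward induction gives $P_t'\preceq2P_t$. This proves part 4.

Finally, take $\K'=\K^*$ in \eqref{eq:diff}. Completing the square bounds the bracket below by $-E_t^\top G_t^{-1}E_t$. Since $G_t\succeq R$ and $\|\Phi^*_{t,s}\|\le Me^{-c(t-s)}$, the upper bound in \eqref{eq:dom} follows.
\end{proof}

\end{document}
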